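# OPTIMAL MOMENT BOUNDS ON OPTION PRICES: A QUADRATURE APPROACH

Claude

*Autonomous unpublished manuscript*

Bertsimas and Popescu proved that, given the first $n$ moments of a stock price, the best-possible bounds on the price of an option with a piecewise polynomial payoff can be computed by semidefinite optimization. We give a short proof that uses neither duality nor the representation of nonnegative polynomials as sums of squares. We split the distribution at the breakpoints of the payoff, keep at least one moment more than the data require, and recover a distribution by diagonalizing one symmetric matrix per piece. The argument needs no interiority condition on the moments and no restriction on the degrees of the pieces. For a call with positive strike, and moments that come from some distribution, the same diagonalization and the finite-dimensional Hahn–Banach theorem also show that the particular semidefinite problem of Bertsimas and Popescu has the bound as its infimum.

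## 1. INTRODUCTION

When no model is assumed for the price $X\geq 0$ of a stock at maturity, absence of arbitrage says only that an option with payoff $\phi$ is worth $E_\pi[\phi(X)]$ for some distribution $\pi$. (We take the interest rate to be zero.) If the moments $q_r=E_\pi[X^r]$, $r=0,\ldots,n$, are known, the best-possible upper bound on the price is

$$
B=\sup\{E_\pi[\phi(X)] : E_\pi[X^r]=q_r,\ r=0,\ldots,n\}. \tag{1}
$$

Bertsimas and Popescu (2002) showed that $B$ is the value of a semidefinite optimization problem, for calls in their Theorem 1 and for piecewise polynomial payoffs in their Theorem 2. Two questions suggest themselves:

(1) Can this be proved by linear algebra alone?

(2) Does it hold for all moment vectors, including those on the boundary of the moment set?

For a call and $n=2$, Problem (1) was solved by Scarf (1958) and Lo (1987). For general $n$, the proof of Bertsimas and Popescu has two parts. The duality theorem of Isii (1960, 1963), available under conditions such as interiority of $q$, replaces Problem (1) by a search for the cheapest polynomial above $\phi$. Nonnegative polynomials are then factored into sums of squares, and each type of interval is reduced to the real line by its own substitution. For related work, see Nesterov (2000) and Gotoh and Konno (2002).

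A second line of work splits $\pi$ into pieces and imposes semidefinite conditions on their moments; see Lasserre (2002), Lasserre et al. (2006), and Henrion et al. (2023). These conditions are necessary. In one variable, their sufficiency is usually settled by quoting the solution of the truncated Hausdorff and Stieltjes problems (Krein and Nudelman 1977, Curto and Fialkow 1991). That solution distinguishes even from odd degree, bounded from unbounded intervals, and singular from nonsingular matrices.

Closest to our argument is the construction of Gaussian quadrature from a symmetric matrix, due to Golub and Welsch (1969), in the operator form of Putinar (1997) and López Quijorna (2021). Proposition 1 below is this known construction, which we prove in full. López Quijorna uses it in polynomial optimization, with an objective of degree lower than that of the highest moment. Vandenberghe et al. (2007) build extremal distributions from semidefinite solutions when two moments are given. Our contribution is to show that this one construction can replace both parts of the first proof and all the cases of the second.

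To see the idea, consider a call with strike $k$. Let $m^0_r$ and $m^1_r$ be the moments of the parts of $\pi$ below and above $k$. The data say that $m^0_r+m^1_r=q_r$, and the price is $m^1_1-km^1_0$. We must decide which vectors $m^0,m^1$ come from measures on the two intervals. Quadrature reproduces every entry of a vector that satisfies the obvious semidefinite conditions, except possibly the last. So we make the vectors long enough that the last entry does not matter.

The paper is organized around two results:

1. In §2 we prove the theorem for every piecewise polynomial payoff and every moment vector, which answers both questions. At a jump, the payoff takes the larger of its two values, as in the dual problem of Bertsimas and Popescu. Calls are a special case.

2. In §3 we recover their own formulation for a call with positive strike, whenever $q$ comes from a distribution. This step adds the Hahn–Banach theorem in finite dimension, and §2 does not depend on it.

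## 2. BOUNDS FOR PIECEWISE POLYNOMIAL PAYOFFS

Let $n\geq1$, $q_0=1$, and $0=k_0<k_1<\cdots<k_d<k_{d+1}=\infty$. For $j=0,\ldots,d$, the payoff $\phi$ is given between $k_j$ and $k_{j+1}$ by a polynomial $\phi_j(x)=\sum_r a_{jr}x^r$. If two pieces disagree at a breakpoint, $\phi$ takes the larger value.

We call a distribution on $[0,\infty)$ *consistent* if it has moments $q_0,\ldots,q_n$ and $\phi$ is integrable. The second condition is automatic when $\deg\phi_d\leq n$. The supremum in (1) is over consistent distributions.

### 2.1. Bounds Based on Hankel Matrices

For $N\geq1$ and $m=(m_0,\ldots,m_{2N})$, define

$$
H=[m_{i+l}]_{i,l=0}^{N},\qquad H_0=[m_{i+l}]_{i,l=0}^{N-1},\qquad H_1=[m_{i+l+1}]_{i,l=0}^{N-1}.
$$

For $-\infty\leq a<b\leq\infty$, let $K(a,b)$ be the set of $m$ such that

$$
H\succeq0,\qquad H_1-aH_0\succeq0,\qquad bH_0-H_1\succeq0, \tag{2}
$$

where a condition involving an infinite endpoint is dropped. If $m$ is the moment vector of a measure $\mu$, the three quadratic forms in (2), evaluated at the coefficients of a polynomial $p$, are

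$$
\int p^2\,d\mu,\qquad \int (x-a)p^2\,d\mu,\qquad \int (b-x)p^2\,d\mu. \tag{3}
$$

Hence (2) holds when $\mu$ is carried by $[a,b]$. The next proposition is the converse, up to the last entry. Its short proof is in the Appendix.

**PROPOSITION 1 (GAUSSIAN QUADRATURE).** *If $m\in K(a,b)$, there is a nonnegative measure $\mu$, supported on at most $N$ real points of $[a,b]$, such that*

$$
\int x^r\,d\mu=m_r\quad(0\leq r<2N),\qquad \int x^{2N}\,d\mu\leq m_{2N}.
$$

We now take $N$ to be the least integer for which $2N$ *strictly* exceeds $n$ and the degrees of all the $\phi_j$.

**THEOREM 1 (OPTIMAL BOUNDS GIVEN MOMENTS).** *For every $q$, the semidefinite optimization problem*

$$
\begin{aligned}
\text{maximize}\quad & \sum_{j=0}^d\sum_r a_{jr}\,m^j_r\\
\text{subject to}\quad & \sum_{j=0}^d m^j_r=q_r, && r=0,\ldots,n,\\
& m^j\in K(k_j,k_{j+1}), && j=0,\ldots,d,
\end{aligned} \tag{4}
$$

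*is feasible if and only if a consistent distribution exists, and its supremum is $B$. Every feasible solution yields a consistent distribution with at most $(d+1)N$ atoms, under which the price is at least the objective value, with equality if $\phi$ is continuous.*

**PROOF.** Given a feasible solution, let $\mu_j$ be the measure that Proposition 1 assigns to $m^j$, and let $\pi=\sum_j\mu_j$. No entry $m^j_{2N}$ occurs in the equations or the objective of (4). Therefore $\pi$ has moments $q$, and

$$
\int\phi\,d\pi\ \geq\ \sum_j\int\phi_j\,d\mu_j\ =\ \sum_{j,r}a_{jr}m^j_r,
$$

with equality if $\phi$ is continuous.

Conversely, let $\pi$ be consistent. Split it into its restrictions $\pi_j$ to the $d+1$ intervals, assigning each breakpoint to a piece that gives the value of $\phi$ there. Let $m^j$ consist of the moments of $\pi_j$. If these are finite, then by (3) they are feasible, and their objective value is $E_\pi[\phi(X)]$.

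Only $\pi_d$ can have infinite moments. Their orders exceed $n$ and $\deg\phi_d$, so they do not occur in the equations or the objective, and it suffices to replace them by numbers that satisfy (2). In this case $\pi_d$ has infinite support. By (3), the leading principal submatrices of $H$ and $H_1-k_dH_0$ that contain only finite moments are positive definite.

Choose the missing entries in increasing order. Each one completes exactly one more leading principal submatrix, and appears in it only in the last diagonal position, with coefficient one. A large enough value makes the Schur complement positive, so that this submatrix is positive definite too. The resulting vector lies in $K(k_d,\infty)$. $\square$

Problem (4) has $(d+1)(2N+1)$ variables and at most $3(d+1)$ matrix inequalities of order at most $N+1$. It is thus of polynomial size, which is the sense in which Bertsimas and Popescu call the bound efficiently computable.

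For a continuous payoff, minimizing in (4) gives the best-possible lower bound. For a payoff with jumps, it gives the lower bound when $\phi$ takes the smaller value at each jump. Both statements follow by applying Theorem 1 to $-\phi$.

### 2.2. An Example

Let $q=(1,1,1)$ and $\phi(x)=x^3$. The variance is zero, so $B=1$. No quadratic lies above $\phi$, and the dual problem is infeasible. The conditions $H_0\succeq0$ and $H_1\succeq0$ alone do no better, since they allow every $m_3\geq1$.

Problem (4), with $N=2$, carries the extra entry $m_4$ and requires

$$
\begin{bmatrix}1&1&1\\1&1&m_3\\1&m_3&m_4\end{bmatrix}\succeq0 .
$$

This forces $m_3=1$, the correct value.

## 3. BOUNDS ON CALL PRICES IN HEDGING FORM

In this section $\phi(x)=\max(0,x-k)$ with $k>0$. Theorem 1 already expresses $B$ by semidefinite optimization. We now show that Proposition 1 also yields the formulation in Theorem 1 of Bertsimas and Popescu.

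For a polynomial $y(x)=\sum_{r=0}^n y_rx^r$, put $q(y)=\sum_r y_rq_r$ and

$$
T_0y(t)=(1+t^2)^n\,y\!\left(\frac{kt^2}{1+t^2}\right),\qquad T_1y(t)=y\big(k(1+t^2)\big).
$$

Let $e=(1,t,\ldots,t^n)'$, and let $\Sigma$ be the convex cone of polynomials $e'We$ with $W\succeq0$. Consider the problem

$$
\text{minimize}\quad q(y)\qquad\text{subject to}\quad T_0y\in\Sigma,\quad T_1y-kt^2\in\Sigma. \tag{5}
$$

Comparing coefficients, its constraints ask for $W,Z\succeq0$ such that

$$
\begin{aligned}
\sum_{i+j=2l-1}w_{ij}&=\sum_{i+j=2l-1}z_{ij}=0, && l=1,\ldots,n,\\
\sum_{i+j=2l}w_{ij}&=\sum_{r=0}^{l}\binom{n-r}{l-r}k^ry_r, && l=0,\ldots,n,\\
\sum_{i+j=2l}z_{ij}&=\sum_{r=l}^{n}\binom{r}{l}k^ry_r-k\,\mathbf 1_{\{l=1\}}, && l=0,\ldots,n.
\end{aligned}
$$

This is their Problem (9). Its printed form uses the letter $k$ for both the strike and the degree, and we write $n$ for the degree.

We use the Hahn–Banach theorem in the following form. If $h$ is a real-valued sublinear function on a finite-dimensional space and $f^*$ is a point, there is a linear function $L\leq h$ with $L(f^*)=h(f^*)$.

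**THEOREM 2 (OPTIMAL UPPER BOUND ON A CALL).** *Let $n\geq1$ and $k>0$, and suppose that some distribution on $[0,\infty)$ has moments $q$. Then the infimum $D$ of Problem (5) equals $B$.*

**PROOF.** Members of $\Sigma$ are nonnegative. A feasible $y$ therefore satisfies $y\geq0$ on $[0,k)$ and $y\geq x-k$ on $[k,\infty)$, which gives $D\geq B$. We prove the reverse inequality in three steps.

*The Multipliers.* For polynomials $f_0,f_1$ in $t$ of degree at most $2n$, let

$$
h(f_0,f_1)=\inf\{q(y): T_0y-f_0\in\Sigma,\ T_1y-f_1\in\Sigma\},
$$

so that $D=h(0,kt^2)$. The function $h$ is subadditive and positively homogeneous.

It is also finite. Indeed, $T_j(1+x)^n=e'\Delta_je$ with $\Delta_j$ diagonal and positive definite, and $f_j=e'F_je$ with $F_j$ symmetric. Thus a large multiple of $(1+x)^n$ is feasible, and $h<\infty$. Moreover $h(0,0)=0$, because every $y$ feasible there is nonnegative on $[0,\infty)$. Then $0\leq h(f)+h(-f)$ gives $h>-\infty$.

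Choose a linear function $L_0(f_0)+L_1(f_1)\leq h(f_0,f_1)$ with equality at $(0,kt^2)$. Testing it at $(-p^2,0)$ and $(0,-p^2)$ with $\deg p\leq n$, and at $\pm(T_0y,T_1y)$, we obtain

$$
L_j(p^2)\geq0,\qquad L_0(T_0y)+L_1(T_1y)=q(y),\qquad L_1\big(T_1(x-k)\big)=D. \tag{6}
$$

*The Quadrature.* By (6), Proposition 1 applies to the numbers $L_j(t^r)$, with $N=n$, on the whole real line. It writes $L_j(f)$ as a nonnegative combination of finitely many values of $f$ and of the coefficient of $t^{2n}$ in $f$.

The values of $T_0y$ are positive multiples of values of $y$ on $[0,k)$, and its coefficient of $t^{2n}$ is $y(k)$. The values of $T_1y$ are values of $y$ on $[k,\infty)$, and its coefficient of $t^{2n}$ is $k^ny_n$. Hence there are finitely supported measures $\mu_0$ on $[0,k]$ and $\mu_1$ on $[k,\infty)$, and a number $c\geq0$, with

$$
L_0(T_0y)=\int y\,d\mu_0,\qquad L_1(T_1y)=\int y\,d\mu_1+cy_n.
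$$

Let $\mu=\mu_0+\mu_1$, and let $\theta$ be the coefficient of $x^n$ in $x-k$. Then (6) gives

$$
q(y)=\int y\,d\mu+cy_n,\qquad D=\int\phi\,d\mu+c\theta. \tag{7}
$$

If $c=0$, then $\mu$ is consistent and $B\geq D$.

*The Mass at Infinity.* Suppose $c>0$. By Theorem 1 there is a finitely supported consistent distribution $\nu$. By (7), $\mu$ and $\nu$ are distinct but agree on polynomials of degree less than $n$. By Lagrange interpolation, $\mu+\nu$ then has more than $n$ atoms.

Pick $n$ of them, $z_1,\ldots,z_n$, with Lagrange polynomials $\ell_1,\ldots,\ell_n$ of degree $n-1$. For $R>\max_i z_i$, define the divided difference

$$
\sigma_R=\frac{\delta_R-\sum_i\ell_i(R)\,\delta_{z_i}}{\prod_i(R-z_i)}.
$$

It satisfies $\int y\,d\sigma_R=y_n$ whenever $\deg y\leq n$. Its weight at $R$ is positive. As $R\to\infty$, its other weights tend to zero and $\int\phi\,d\sigma_R\to\theta$. For fixed $0<\varepsilon<1$ and large $R$, the measure

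$$
(1-\varepsilon)(\mu+c\sigma_R)+\varepsilon\nu
$$

is therefore nonnegative, and by (7) it has moments $q$. Its price tends to $(1-\varepsilon)D+\varepsilon\int\phi\,d\nu$ as $R\to\infty$. Letting $\varepsilon\to0$ gives $B\geq D$. $\square$

The infimum is attained when $q$ is interior to the cone of moment vectors of measures on $[0,\infty)$. In that case there is $\eta>0$ such that $\eta|y_r|\leq q(y)$ for all $r$ and all $y$ nonnegative on $[0,\infty)$. A bound on $y$ also bounds $W$ and $Z$, as one sees by integrating $e'We$ and $e'Ze$ over $[0,1]$. The sublevel sets are thus compact.

On the boundary the infimum need not be attained. For $q=(1,k,k^2)$ we have $B=0$, but no polynomial above $\phi$ vanishes at $k$.

## 4. CONCLUDING REMARKS

The semidefinite description of optimal moment bounds rests on one fact: a positive semidefinite Hankel matrix agrees, except possibly in its last entry, with the moment matrix of a finitely supported measure. Once that entry is kept out of the data, the relaxation is exact, and the same reasoning covers every degree, interval, and rank.

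The proof of Theorem 1 also allows constraints on the prices of other continuous piecewise polynomial claims, given exactly or within bid-ask spreads. One merges the breakpoints and takes $2N$ larger than all the degrees. The method is limited to a single stock, since with several stocks the operators constructed in the Appendix need not commute.

## APPENDIX

**PROOF OF PROPOSITION 1.** Because $H\succeq0$, there are vectors $v_0,\ldots,v_N$ in a Euclidean space with $\langle v_i,v_l\rangle=m_{i+l}$. Let $P$ be the orthogonal projection onto $V=\operatorname{span}(v_0,\ldots,v_{N-1})$. For $i,l<N$,

$$
\langle Pv_{i+1},v_l\rangle=m_{i+l+1}=\langle v_i,v_{l+1}\rangle. \tag{8}
$$

If $\sum_{i<N}c_iv_i=0$, then (8) shows that $\sum_{i<N}c_iPv_{i+1}$ is orthogonal to $V$, and hence is zero. So $Av_i=Pv_{i+1}$, $i<N$, defines a linear operator $A$ on $V$, which is symmetric by (8).

For $v=\sum_{i<N}c_iv_i$ we have $\langle v,v\rangle=c'H_0c$ and $\langle Av,v\rangle=c'H_1c$. By (2), the eigenvalues $x_s$ of $A$ lie in $[a,b]$. Take a corresponding orthonormal basis of eigenvectors $u_s$, and set

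$$
\mu=\sum_s\langle v_0,u_s\rangle^2\,\delta_{x_s}.
$$

Since $Pv_i=v_i$ for $i<N$, induction gives $A^iv_0=Pv_i$ for $i\leq N$. Therefore, for $i,l\leq N$,

$$
\int x^{i+l}\,d\mu=\langle A^iv_0,A^lv_0\rangle=\langle Pv_i,Pv_l\rangle.
$$

This equals $m_{i+l}$ unless $i=l=N$, in which case it is at most $m_{2N}$. $\square$
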